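\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sech}{sech}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\Large\bf Optimal Prediction of Quantitative and Qualitative Responses\\ with Many Classes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A quantitative response is often recorded together with a qualitative response that has many classes.
For a Gaussian generative model of such data, Kang, Kang, Chen and Deng gave multi-class consistency theorems that require balanced and separated classes and state no rates.
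We show that the difficulty of the problem is governed by an effective number of classes $\kappa$, equal to one plus the $\chi^2$ mutual information between the label and the predictors.
It is at most the actual number of classes $K$, and it can stay bounded as $K$ diverges.
Suppose that $s\ge\log n$ of the $p$ predictors are relevant, and let $\eps=s\{\kappa+\log(ep/s)\}/n$ be small.
The minimax excess misclassification error is of order $\sqrt\eps$, with no condition on $K$, the priors, the separation or the covariance matrix.
The minimax excess mean squared error is of order $\eps$ when each expected class size is at least a constant multiple of $s$.
The order of this class size cannot be lowered in general, although consistent prediction remains possible with classes of logarithmic size.
\end{abstract}

\section{Introduction}
Data with quantitative and qualitative (QQ) responses arise when a material is described by an energy and a structure type, or a patient by a biomarker and a disease subtype.
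Labels of this kind can have many levels, some rare and some hard to tell apart.
It is then important to know how the number of levels affects the prediction of each response.

\citet{kang} introduced a generative approach for QQ responses (GAQQ), in which the predictors and the quantitative response are jointly normal within each of $K$ classes.
Their Theorem 1 states that the excess misclassification error tends to zero, and their Theorem 4 gives a companion statement for the mean squared error (MSE).
Both assume balanced and separated classes, irrepresentable and minimum signal conditions, and a limit on the growth of the separation.
Neither gives a rate.

Related work on classification falls into two groups.
The first studies sparse linear discriminant analysis (LDA).
Following \citet{shao} and \citet{cailiu}, \citet{caizhang} found the minimax excess error $s\log p/n$ for two classes at a fixed distance.
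Multi-class guarantees were given by \citet{luo}, \citet{mai} and \citet{bing}.
The bounds of \citet{luo} and \citet{bing} let $K$ diverge, but they grow polynomially in $K$ and concern balanced, separated classes.

The second group models the label given the predictors.
The closest result to ours is that of \citet{agl}, who obtained the minimax excess error $[s\{K+\log(ep/s)\}/n]^{1/2}$ for sparse multinomial logistic regression with class probabilities bounded away from zero.
Thus the bounds of both groups pay for every class.
Neither group treats the quantitative response, for which we know of no minimax result in the GAQQ model.

In this work, we show that overlapping classes need not be paid for separately.
If each class density is estimated without bias, the errors of overlapping classes average out.
The remaining variance is controlled by a $\chi^2$ mutual information.
The unbiased estimate of a normal density is classical \citep[see][]{ghurye}.
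The role of the $\chi^2$ information in Gaussian smoothing of an empirical measure was identified by \citet{goldfeld}.
There the sampled centers and the covariance matrix are known exactly, whereas here they must be estimated, along with the relevant predictors.

We make four contributions.
First, we bound the excess misclassification error with $K$ replaced by the effective number $\kappa$, for arbitrary priors, means and covariance matrix.
Second, we obtain the square of that rate for the quantitative response, relative to the best possible predictor.
Third, we carry both bounds over to the sparsity structure of \citet{kang}.
Fourth, we prove matching lower bounds and find the class size at which the fast prediction rate breaks down.
The rules we analyze are new and involve a search over subsets.
We make no claim about the penalized likelihood estimator of \citet{kang}.

Section~\ref{sec:method} describes the method, Section~\ref{sec:theory} states its properties, and Section~\ref{sec:disc} discusses what remains open.
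The Appendix contains all proofs.

\section{The Proposed Method}\label{sec:method}
\subsection{The Model and Its Effective Number of Classes}
Let $X\in\mathbb R^p$ be the predictors, $y$ the quantitative response, and $Z\in\{1,\ldots,K\}$ the label, with $\Pr(Z=k)=\pi_k>0$.
The GAQQ model can be written as
\begin{equation}\label{model}
X\mid Z=k\sim N(\mu_k,\Sigma),\qquad y=b'X+a_Z+e,
\end{equation}
where $\Sigma$ is positive definite and $e\sim N(0,\sigma^2)$ is independent of $(X,Z)$.
Put $\eta_k(x)=\Pr(Z=k\mid X=x)$.
The Bayes classifier $Z^B(x)$ maximizes $\eta_k(x)$ and has error $R_{Bayes}$.
The best predictor of $y$ is
\[
m(x)=b'x+\sum_k a_k\eta_k(x),
\]
and we denote its MSE by $MSE_{opt}$.
The benchmark of \citet{kang} is $b'x+a_{Z^B(x)}$, whose MSE is larger by $\E\{a_{Z^B(X)}-\sum_ka_k\eta_k(X)\}^2$.
This gap is already positive when $K=2$ and $a_1\ne a_2$.

Define the \emph{effective number of classes} by
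\[
\kappa=\sum_{k=1}^K\frac{\E\eta_k(X)^2}{\pi_k}.
\]
Then $\kappa-1$ is the $\chi^2$ mutual information between $X$ and $Z$.

\begin{proposition}\label{prop}
Let $\Delta$ be the largest Mahalanobis distance between two class means, and let $r$ be the dimension of the affine span of the means. Then
\[
1\le\kappa\le\min\{K,\ e^{\Delta^2},\ (1+\Delta/\sqrt{2\pi})^r\}.
\]
Moreover, $\kappa$ does not increase when $X$ is replaced by a function of $X$.
\end{proposition}

The bound $e^{\Delta^2}$ is essentially Corollary 1 of \citet{goldfeld}.
It shows that $\kappa$ is bounded whenever $\Delta$ is, whatever the number of classes.

\subsection{Model Estimation}
We observe $3n$ independent copies of $(X,y,Z)$, where $n\ge3$, and split them into three batches of size $n$.
Within the batch under discussion, $n_k$, $\bar x_k$ and $\bar y_k$ are the class counts and class averages.
The inputs are an integer $1\le s\le p$, a scale $\tau>0$, an invertible matrix $A$ and a vector $b_0$, all chosen independently of the batches.
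The defaults are $A=I$ and $b_0=0$.
Write
\[
L=s+\log n,\qquad \ell=s\log(ep/s),\qquad M=C_0L,
\]
where $C_0$ is a sufficiently large absolute constant.
For a set $S$ of $s$ indices, let $X^S$ be the corresponding subvector of $AX$.

\begin{algorithm}[Estimation Procedure]\label{alg1}\ \par\upshape
{\bf Step 1}: On the first batch, let $w$ minimize $\sum_i\{y_i-\bar y_{Z_i}-w'(X_i-\bar x_{Z_i})\}^2$ under two constraints: $w-b_0$ has at most $s$ nonzero entries, and the numbers $\hat\alpha_k=\bar y_k-w'\bar x_k$ have range at most $3\tau$.
If a class is empty or no vector is feasible, set $w=0$ and $\hat\alpha=0$.

{\bf Step 2}: On the second batch, let $\cK=\{k:n_k\ge M\}$ and $t_k=1/n_k$.
For each $S$, let $\hat\Sigma_S$ be the covariance estimate of $X^S$ pooled over the classes in $\cK$, with divisor $\nu=\sum_{k\in\cK}(n_k-1)$.

{\bf Step 3}: Let $\hat\eta^S(x)$ be the probability vector supported on $\cK$ with
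\[
\hat\eta_k^S(x)\propto\frac{n_k}{(1-t_k)^{s/2}}
\exp\Big\{-\frac{(x^S-\bar x_k^S)'\hat\Sigma_S^{-1}(x^S-\bar x_k^S)}{2(1-t_k)}\Big\}.
\]
If $\cK$ is empty, use the uniform vector.
\end{algorithm}

The factor $1-t_k$ offsets the variance of $\bar x_k^S$.
If the covariance matrix were known, it would make each density estimate exactly unbiased.

\subsection{Model Prediction}
Each response chooses its own subset by hold-out validation, a standard device \citep{massart}.

\begin{algorithm}[Prediction Procedure]\label{alg2}\ \par\upshape
{\bf Step 1}: For each $S$, form
$\hat Z_S(x)=\arg\max_k\hat\eta_k^S(x)$ and $g_S(x)=w'x+\sum_k\hat\alpha_k\hat\eta_k^S(x)$.

{\bf Step 2}: On the third batch, select the classifier $\hat Z_S$ with the fewest errors and, separately, the predictor $g_S$ with the smallest residual sum of squares.
\end{algorithm}

Sometimes the target is a coarser label $h(Z)$, such as a disease rather than its subtype.
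In that case we add the estimated probabilities within each group before maximizing, and count errors in $h(Z)$.

\section{Theoretical Properties}\label{sec:theory}
Let $R_{PROP}$ and $MSE_{PROP}$ be the errors of the proposed rules given the training data.
Following \citet{shao}, a classifier is \emph{asymptotically sub-optimal} if its error minus $R_{Bayes}$ tends to zero in probability.
The letters $c$ and $C$ denote positive absolute constants, and
\[
\eps_n=\frac{\kappa L+\ell}{n}=\frac{\kappa(s+\log n)+s\log(ep/s)}{n}.
\]
Let $\eta^S$ and $R^S_{Bayes}$ be the posterior vector and the Bayes error based on $X^S$ alone, and put
\[
\omega^2=\min_S\ \sup_{v\in[-1,1]^K}\E\{v'(\eta-\eta^S)\}^2 .
\]
We call the model \emph{$s$-sparse} if $b$ and all the vectors $\Sigma^{-1}(\mu_k-\mu_1)$ are supported on one set of size $s$.
Each of the following conditions is used only where it is named.
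\begin{itemize}
\item (A1) $\sigma\le\tau$ and $\max_{k,l}|a_k-a_l|\le\tau$.
\item (A2) $b-b_0=b_1+b_2$, where $b_1$ has at most $s$ nonzero entries, $b_2'\mu_k$ does not depend on $k$, and $\beta^2:=b_2'\Sigma b_2\le\tau^2$.
\item (A3) $n\pi_k\ge2C_0(s+\log n)$ for all $k$.
\item (A4) $n\pi_k\ge C_0\log n$ for all $k$.
\end{itemize}
Condition (A1) fixes the scale of the quantitative response.
For an $s$-sparse model and the default inputs, (A2) holds with $\beta=0$; in addition $\omega=0$ and $\min_SR^S_{Bayes}=R_{Bayes}$.

\begin{theorem}\label{th:class}
For every model of the form \eqref{model},
\[
\E R_{PROP}-\min_SR^S_{Bayes}\le C\sqrt{\eps_n}.
\]
Under (A3), the same bound holds for every coarser label $h(Z)$.
\end{theorem}

Hence, in an $s$-sparse model, $\eps_n\to0$ alone gives asymptotic sub-optimality.
The number of classes may even exceed $n$.
When $s\ge\log n$, the bound is the rate of \citet{agl} with $K$ replaced by $\kappa$.
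The second assertion is the informative one for balanced classes with $K\gg\kappa$, where no rule can predict the fine label well.

\begin{theorem}\label{th:pred}
Assume (A1), (A2) and $\eps_n\le c$, and let $t\ge1$.\\
(1) Under (A3), with probability at least $1-1/t-C/n$,
\[
MSE_{PROP}-MSE_{opt}\le Ct\{\tau^2(\eps_n+\omega^2)+\beta^2\}.
\]
(2) Under (A4), suppose that a bound $\bar\kappa\ge\kappa$ is known.
With the list of candidate predictors given in the Appendix in place of the $g_S$, the same statement holds with $\eps_n$ replaced by $(\bar\kappa s\log n/n)^{1/2}+\ell/n$.
\end{theorem}

For an $s$-sparse model with bounded $\Delta$ and $s\ge\log n$, part (1) gives the two-class rate $\tau^2s\log(ep/s)/n$ for as many as $cn/s$ balanced classes.
At that point the number of unknown mean parameters is of order $n$.
Part (2) allows the number of classes to be of order $n/\log n$.

\citet{kang} assume that the mean differences and the covariance matrix are sparse, which does not make the model $s$-sparse.
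We cover their setting by taking $A$ to be an estimated precision matrix, as in the innovated transform of \citet{fan}.

\begin{theorem}\label{th:gaqq}
Suppose that the vectors $\mu_k-\mu_1$ are supported on one set of size $s$, and that the within-class covariance matrix of $(X',y)'$ has eigenvalues bounded away from $0$ and $\infty$.
Suppose that an independent sample gives a symmetric estimate $\tilde\Sigma$ of this matrix with spectral norm error $O_p(d_n)$, where $d_n\to0$.
Take $A=\tilde\Sigma_X^{-1}$ and $b_0=A\tilde\Sigma_{Xy}$. Then
\[
R_{PROP}-R_{Bayes}=O_p\{\sqrt{\eps_n}+d_n\log(e\kappa)\}.
\]
If also (A1) and (A3) hold and $\eps_n\to0$, then
\[
MSE_{PROP}-MSE_{opt}=O_p[\tau^2\{\eps_n+d_n^2\log^2(e\kappa)\}].
\]
\end{theorem}

For fixed $K$, the hypotheses of Theorem 1 of \citet{kang} imply $s\log p/n\to0$, and hence $\eps_n\to0$ and (A3).
They also give $d_n\to0$ for the thresholded covariance estimate of \citet{bickel}.
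Thus Theorem~\ref{th:gaqq} yields their classification conclusion, with a rate, and also gives $MSE_{PROP}-MSE_{opt}\to0$ in probability when $\tau$ is bounded.
The theorem itself needs none of their conditions (C2)--(C7) and no limit on the growth of $\Delta$, and it lets $K$ diverge.

We turn to lower bounds.
Let $\Theta$ be the set of $s$-sparse models, with any number of classes, that satisfy (A1) and $\kappa\le\bar\kappa$.
Let $\Theta_K$ consist of its members with $K$ classes and $\min_k\pi_k\ge1/(2K)$.
Put $\bar\eps_n=(\bar\kappa s+\ell)/n$.

\begin{theorem}\label{th:lower}
There are absolute constants $s_0$ and $C_1$ with the following property.
Let $s_0\le s\le p/4$ and $\bar\kappa\ge2$.
Consider any procedure based on the $3n$ observations, with conditional errors $R$ and $MSE$.
Each inequality below holds with probability at least $1/2$ for some model in the stated set.\\
(1) In $\Theta$: $\ R-R_{Bayes}\ge c\min(1,\sqrt{\bar\eps_n})$.\\
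(2) In $\Theta_K$, for any $K\ge\bar\kappa$: $\ MSE-MSE_{opt}\ge c\tau^2\min(1,\bar\eps_n)$.\\
(3) In $\Theta_K$, if $\bar\kappa\ge6$, $K$ is even and $C_1\max(s,n/s)\le K\le n$:
\[
MSE-MSE_{opt}\ge c\tau^2\,\frac sn\,\min\Big\{\frac{sK}{n},\sqrt{\frac Ks}\Big\}.
\]
\end{theorem}

Suppose that $s\ge\log n$.
Parts (1) and (2) then match Theorems~\ref{th:class} and \ref{th:pred}(1) up to constants.
In particular, asymptotic sub-optimality can be attained uniformly over $\Theta$ if and only if $\bar\eps_n\to0$.

Part (3) shows that the order of (A3) is sharp.
Take $\bar\kappa=6$, $p=4s$ and $\log n\le s\le\sqrt n$.
The minimax excess MSE is of order $\tau^2s/n$ for $6\le K\le cn/s$, and of strictly larger order once $Ks/n\to\infty$ along even $K\le n$.
Part (3) also shows that Theorem~\ref{th:pred}(2) is sharp up to a factor $\log n$, for the same $\bar\kappa$ and $p$, when $K$ is of order $n/\log n$ and $(n\log n)^{1/3}\le s\le K/C_1$.

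\section{Discussion}\label{sec:disc}
In the GAQQ model, one information quantity replaces the number of classes in the optimal rates for both responses.
The responses differ in their tolerance of small classes.
A classifier can discard them, whereas a predictor of $y$ must account for their joint effect.

Several questions remain.
The proposed rules take $s$ and $\tau$ as inputs and search over subsets, and we do not know whether the same rates can be reached in polynomial time.
The classification rate is optimal when no separation is assumed; for a few separated classes, faster rates are available \citep{caizhang}.
Finally, we have not determined the exact prediction rate for $K$ between $n/s$ and $n/\log n$, or whether the term $\kappa\log n$ is needed when $s<\log n$.

\begin{thebibliography}{99}
\bibitem[Abramovich et~al.(2021)]{agl}
Abramovich F, Grinshtein V, Levy T. Multiclass classification by sparse multinomial logistic regression. IEEE Transactions on Information Theory 2021;67:4637--4646.
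\bibitem[Bickel and Levina(2008)]{bickel}
Bickel PJ, Levina E. Covariance regularization by thresholding. Annals of Statistics 2008;36:2577--2604.
\bibitem[Bing et~al.(2026)]{bing}
Bing X, Li B, Wegkamp M. A new regression lens on multi-class classification. arXiv:2402.14260, version of 2026.
\bibitem[Cai and Liu(2011)]{cailiu}
Cai T, Liu W. A direct estimation approach to sparse linear discriminant analysis. Journal of the American Statistical Association 2011;106:1566--1577.
\bibitem[Cai et~al.(2013)]{cmw}
Cai TT, Ma Z, Wu Y. Sparse PCA: optimal rates and adaptive estimation. Annals of Statistics 2013;41:3074--3110.
\bibitem[Cai and Zhang(2019)]{caizhang}
Cai TT, Zhang L. High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. Journal of the Royal Statistical Society, Series B 2019;81:675--705.
\bibitem[Davidson and Szarek(2001)]{ds}
Davidson KR, Szarek SJ. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I; 2001. p. 317--366.
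\bibitem[Fan et~al.(2013)]{fan}
Fan Y, Jin J, Yao Z. Optimal classification in sparse Gaussian graphic model. Annals of Statistics 2013;41:2537--2571.
\bibitem[Ghurye and Olkin(1969)]{ghurye}
Ghurye SG, Olkin I. Unbiased estimation of some multivariate probability densities and related functions. Annals of Mathematical Statistics 1969;40:1261--1271.
\bibitem[Goldfeld et~al.(2020)]{goldfeld}
Goldfeld Z, Greenewald K, Niles-Weed J, Polyanskiy Y. Convergence of smoothed empirical measures with applications to entropy estimation. IEEE Transactions on Information Theory 2020;66:4368--4391.
\bibitem[Kang et~al.(2021)]{kang}
Kang X, Kang L, Chen W, Deng X. A generative approach to joint modeling of quantitative and qualitative responses. arXiv:2102.09448, 2021.
\bibitem[Luo and Qi(2015)]{luo}
Luo R, Qi X. Asymptotic optimality of sparse linear discriminant analysis with arbitrary number of classes. arXiv:1508.01131, 2015.
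\bibitem[Mai et~al.(2019)]{mai}
Mai Q, Yang Y, Zou H. Multiclass sparse discriminant analysis. Statistica Sinica 2019;29:97--111.
\bibitem[Massart(2007)]{massart}
Massart P. Concentration Inequalities and Model Selection. Springer; 2007.
\bibitem[Pajor(1998)]{pajor}
Pajor A. Metric entropy of the Grassmann manifold. In: Convex Geometric Analysis, MSRI Publications 34; 1998. p. 181--188.
\bibitem[Pisier(1981)]{pisier}
Pisier G. Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle 1980--1981, expos\'e 5.
\bibitem[Shao et~al.(2011)]{shao}
Shao J, Wang Y, Deng X, Wang S. Sparse linear discriminant analysis by thresholding for high dimensional data. Annals of Statistics 2011;39:1241--1265.
\end{thebibliography}

\section*{Appendix}
We write $|\cdot|$ for the Euclidean norm and $|u|_\Sigma^2=u'\Sigma u$.
The symbol $\|\cdot\|$ is the spectral norm of a matrix, or the $L^2$ norm of a function under the law of $X$.
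The triple $(X,y,Z)$ is independent of the training data.
We use four known facts.
\begin{itemize}
\item (F1) With probability at least $1-2e^{-t^2/2}$, the singular values of a $\nu\times d$ standard normal matrix, $d\le\nu$, lie within $\sqrt d+t$ of $\sqrt\nu$ \citep{ds}.
\item (F2) A $\lambda$-Lipschitz function of a standard normal vector exceeds its mean by $\lambda t$ with probability at most $e^{-t^2/2}$.
\item (F3) The cube $\{-1,1\}^d$ contains at least $e^{d/8}$ points at mutual Hamming distance at least $d/4$.
If $q\ge4d$, then $\{0,1\}^q$ contains at least $(q/d)^{cd}$ points of weight $d$ at mutual distance at least $d/2$ \citep[Lemmas 4.7 and 4.10]{massart}.
If $1\le r\le s/2$, there are at least $e^{rs/2}$ orthogonal projections of rank $r$ in $\mathbb R^s$ at mutual Frobenius distance at least $c\sqrt r$ (Szarek's bound; see \citealp{pajor}).
\item (F4) If $N$ distributions have Kullback--Leibler (KL) divergence at most $I$ from a fixed distribution, every test among them has average error probability at least $1-(I+\log2)/\log N$ (Fano's inequality).
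\end{itemize}
We also use two elementary inequalities.
Let $V\ne0$ be a nonnegative vector, $\hat\eta=V/(\mathbf 1'V)$ and $v\in[-1,1]^K$.
Since $v'\hat\eta=v'V+(1-\mathbf 1'V)v'\hat\eta$,
\begin{equation}\label{norm}
|v'(\hat\eta-\eta)|\le\min\{2,\ |v'(V-\eta)|+|\mathbf 1'(V-\eta)|\}.
\end{equation}
By convexity, if $|U|\le\gamma T$ and $0<\gamma\le\gamma_0$, then
\begin{equation}\label{conv}
|e^U-1|\le e^{\gamma T}-1\le(\gamma/\gamma_0)e^{\gamma_0T}.
\end{equation}

\begin{proof}[{\bf Proof of Proposition \ref{prop}}]
We have $\pi_k^2\le\E\eta_k^2\le\pi_k$, so $1\le\kappa\le K$.
Let $f_k$ be the class densities and $f=\sum_k\pi_kf_k$. Then
$\kappa=\sum_k\pi_k\int f_k^2/f=\int\sum_k\eta_kf_k$.
Since $1/f\le\sum_l\pi_l/f_l$ and $\int f_k^2/f_l\le e^{\Delta^2}$, we get $\kappa\le e^{\Delta^2}$.
Also $\kappa\le\int\max_kf_k$.
After whitening, the means lie in an $r$-dimensional cube of side $\Delta$.
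The supremum of the normal densities centered in that cube has integral $(1+\Delta/\sqrt{2\pi})^r$.
The last assertion follows from the conditional Jensen inequality.
\end{proof}

The first lemma controls the effect of using a wrong covariance matrix.
Its bound involves neither the dimension nor the distances between the means.

\begin{lemma}\label{lem:copy}
Let $\Sigma=I$, $\xi_k=X-\mu_k$ and $\xi=\xi_Z$.
For a symmetric $H$ with $\|H\|\le1$, put $T_k=|\xi_k'H\xi_k-\xi'H\xi|/2$. Then
$\E\sum_k\eta_k(X)e^{T_k/32}\le6\sqrt\kappa$.
\end{lemma}

\begin{proof}
Draw $Z^*$ from $\eta(X)$, independently of $Z$ given $X$.
Let $Q$ be the law under which $Z^*$ is instead drawn from $\pi$, independently of $(X,Z)$.
The density of the first law with respect to $Q$ is $\eta_{Z^*}(X)/\pi_{Z^*}$, whose second moment under $Q$ is $\kappa$.
Hence $\Pr(F)\le\{\kappa Q(F)\}^{1/2}$ for every event $F$.

Put $d=\mu_Z-\mu_{Z^*}=\xi_{Z^*}-\xi$ and
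\[
G_1=d'\xi/|d|,\qquad G_2=d'\xi_{Z^*}/|d|,\qquad G_3=d'H\xi/|d|,
\]
all taken as zero if $d=0$.
Under $Q$ and given $(Z,Z^*)$, the variables $G_1$ and $G_3$ are centered normal with variance at most one.
Under the first law, exchanging $Z$ and $Z^*$ shows that $|G_2|$ and $|G_1|$ have the same distribution.
Thus $G=\max_i|G_i|$ satisfies $\Pr(G>u)\le3\sqrt{2\kappa}\,e^{-u^2/4}$.

Now $|d|=G_2-G_1\le2G$, so $T_{Z^*}=|d'H\xi+d'Hd/2|\le4G^2$.
Therefore $\Pr(T_{Z^*}>u)\le3\sqrt{2\kappa}\,e^{-u/16}$.
Integration gives $\E e^{T_{Z^*}/32}\le1+3\sqrt{2\kappa}\le6\sqrt\kappa$.
\end{proof}

\begin{lemma}\label{lem:core}
Fix $S$. The expected error of $\hat Z_S$ is at most $R^S_{Bayes}+C(\kappa L/n)^{1/2}$.
Under (A3), every fixed $v\in[-1,1]^K$ satisfies $\E\{v'(\hat\eta^S-\eta^S)\}^2\le C\kappa L/n$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop} and affine invariance, we may replace $X$ by $X^S$, assume $\Sigma=I_s$, and drop $S$ from the notation.

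\emph{A good event.}
Put $\rho_k=n_k/(n\pi_k)$. For $u=\max(M,2n\pi_k)$,
\[
\Pr(n_k\ge u)\le\E n_k1\{n_k\ge u\}=n\pi_k\Pr\{\mathrm{Bin}(n-1,\pi_k)\ge u-1\}
\le n\pi_k2^{1-u}e^{n\pi_k},
\]
which is at most $2n\pi_ke^{-M/6}$.
At most $n$ classes have $n\pi_k\ge2M$, and each of them has $\Pr(\rho_k<1/2)\le e^{-M/4}$.
So, with probability at least $1-1/n$,
\begin{equation}\label{counts}
1/2\le\rho_k\le2\ \text{ for }k\in\cK,\qquad n\pi_k<2M\ \text{ for }k\notin\cK .
\end{equation}
If $\cK$ is nonempty, put $\Gamma=\hat\Sigma^{-1}-I$ and $\gamma=5(L/\nu)^{1/2}$.
As $\nu\ge M-1$, we have $\gamma\le1/64$.
By (F1), $\|\Gamma\|\le\gamma$ with probability at least $1-2/n$ given the labels.
Let $\cG$ be the event that \eqref{counts} holds and that, when $\cK$ is nonempty, $\|\Gamma\|\le\gamma$.
Its complement contributes at most $C/n$ to either assertion, so all expectations below are restricted to $\cG$.
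Given the labels and $\hat\Sigma$, the vectors $\zeta_k=\bar x_k-\mu_k$ are independent $N(0,t_kI)$.

\emph{Decomposition.}
For $k\in\cK$, define $\tilde\xi_k=(\xi_k-\zeta_k)/\sqrt{1-t_k}$, $I_k=1\{|\xi_k|^2\le32L\}$,
\[
W_k=(1-t_k)^{-s/2}e^{(|\xi_k|^2-|\tilde\xi_k|^2)/2},\qquad
U_k=(\xi'\Gamma\xi-\tilde\xi_k'\Gamma\tilde\xi_k)/2,
\]
and $V_k=\eta_k\rho_kW_ke^{U_k}$. Set $V_k=0$ for $k\notin\cK$.
The term $\xi'\Gamma\xi$ does not depend on $k$, so $V$ is proportional to $\hat\eta$.
For $k\in\cK$ we have $V_k-\eta_k=P_k+B_k+F_k$, where
\begin{align*}
P_k&=\eta_k(\rho_k-1)+\eta_k\rho_k(W_k-1)I_k,\\
B_k&=\eta_k\rho_kW_k(e^{U_k}-1)I_k,\qquad F_k=(V_k-\eta_k\rho_k)(1-I_k).
\end{align*}
Let $B=\sum_{\cK}|B_k|$ and $F=\sum_{\cK}|F_k|$.

\emph{The terms $P_k$.}
Gaussian integration over $\zeta_k$ gives
\[
\E_\zeta W_k=1,\qquad \E_\zeta W_k^2=(1-t_k^2)^{-s/2}\exp\{t_k|\xi_k|^2/(1+t_k)\}.
\]
When $I_k=1$, the variance of $W_k$ is therefore at most $e^{33Lt_k}-1\le CL/(n\pi_k)$.
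Given $X$, the labels and $\hat\Sigma$, the second summands of the $P_k$ are independent and centered, with total variance at most $C(L/n)\sum_k\eta_k^2/\pi_k$.
Given $X$ alone, $\sum_{k=1}^Kv_k\eta_k(\rho_k-1)$ is the centered average of $n$ independent variables $v_{Z_i}\eta_{Z_i}(X)/\pi_{Z_i}$.
Its second moment is at most $n^{-1}\sum_kv_k^2\eta_k^2/\pi_k$.
Under (A3), \eqref{counts} forces $\cK$ to contain all classes. Consequently,
\begin{equation}\label{Pterm}
\E\sum_{\cK}P_k^2\le C\kappa L/n,\qquad\text{and under (A3),}\quad
\E\Big(\sum_kv_kP_k\Big)^2\le C\kappa L/n .
\end{equation}

\emph{The term $B$.}
Condition on the labels and $\hat\Sigma$, and take $H=\Gamma/\gamma$ in Lemma~\ref{lem:copy}.
Expanding $\tilde\xi_k$ gives
\[
|U_k|\le\gamma(T_k+Y_k),\qquad Y_k=t_k|\xi_k|^2+2|\xi_k'H\zeta_k|+|\zeta_k|^2,
\]
and $\log W_k\le st_k+\xi_k'\zeta_k$.
When $I_k=1$, we have $t_k|\xi_k|^2\le1$, so $\xi_k'\zeta_k$ and $\xi_k'H\zeta_k$ are centered normal with variance at most one.
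Also $st_k\le1$ and $\E_\zeta e^{|\zeta_k|^2}=(1-2t_k)^{-s/2}\le C$.
H\"older's inequality yields $I_k\E_\zeta W_k^2e^{Y_k/32}\le C$.
By \eqref{conv} with $\gamma_0=1/64$ and Lemma~\ref{lem:copy},
\[
\E\sum_{\cK}\eta_kW_k^2(e^{U_k}-1)^2I_k\le C\gamma^2\sqrt\kappa .
\]
The Cauchy--Schwarz inequality now gives $\E B^2\le C\gamma^2\sqrt\kappa$ and $(\E B)^2\le C\gamma^2\sqrt\kappa\sum_{\cK}\pi_k$.
By \eqref{counts}, $\sum_{\cK}\pi_k\le4\nu/n$, and under (A3) we have $\nu\ge n/2$. Hence
\begin{equation}\label{Bterm}
\E B\le C(\kappa L/n)^{1/2},\qquad\text{and under (A3),}\quad\E B^2\le C\kappa L/n .
\end{equation}

\emph{The term $F$.}
Keep the same conditioning.
We have $\Pr(\chi_s^2>32L)\le2^{s/2}e^{-8L}\le e^{-7L}$.
This bounds both $\Pr(|\xi|^2>32L)$ and $\E\sum_{\cK}\eta_k\rho_k(1-I_k)$.
When $|\xi|^2\le32L$, we have $V_k\le e^{L/4}\eta_k\rho_kW_ke^{\gamma|\tilde\xi_k|^2/2}$.
Weighting the law of $(X,\zeta_k)$ by $\eta_kW_k/\pi_k$ makes $\tilde\xi_k$ standard normal and independent of $\zeta_k$.
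Then $\xi_k=\zeta_k+\sqrt{1-t_k}\,\tilde\xi_k$ is standard normal as well.
By the Cauchy--Schwarz inequality and $\sum_k\pi_k\rho_k=1$,
\[
\E\sum_{\cK}V_k(1-I_k)1\{|\xi|^2\le32L\}\le e^{L/4}(1-2\gamma)^{-s/4}e^{-7L/2}\le e^{-3L}.
\]
It follows that
\begin{equation}\label{Fterm}
\E\min(1,F)\le3/n .
\end{equation}

\emph{Conclusion.}
The estimated label $\hat Z$ maximizes $V_k$, so $\max_k\eta_k-\eta_{\hat Z}\le2\min(1,\max_k|V_k-\eta_k|)$.
The last minimum is at most
\[
\Big(\sum_{k\notin\cK}\eta_k^2\Big)^{1/2}+\Big(\sum_{\cK}P_k^2\Big)^{1/2}+B+\min(1,F).
\]
By \eqref{counts}, $\E\sum_{k\notin\cK}\eta_k^2\le2M\kappa/n$.
Together with \eqref{Pterm}--\eqref{Fterm}, this proves the first assertion.
Under (A3), the same three bounds give $\E\min[1,\{v'(V-\eta)\}^2]\le C\kappa L/n$.
Apply this to $v$ and to $\mathbf 1$, and use \eqref{norm}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:class}}]
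There are at most $e^\ell$ subsets.
By Hoeffding's inequality, the expected largest difference between their hold-out errors and their true errors is at most $C(\ell/n)^{1/2}$.
Lemma~\ref{lem:core} then gives the first assertion.

For a coarser label, fix $S$ and put $D_j=\sum_{h(k)=j}(\hat\eta_k^S-\eta_k^S)$.
Apply Lemma~\ref{lem:core} with $v$ constant on each group, and average over independent random signs for the groups.
This gives $\E\sum_jD_j^2\le C\kappa L/n$.
The expected excess error for this $S$ is at most $2\E\max_j|D_j|\le C(\kappa L/n)^{1/2}$.
The hold-out argument is unchanged.
\end{proof}

Two more lemmas are needed for the quantitative response.

\begin{lemma}\label{lem:pilot}
Assume (A1), (A2), (A4) and $\eps_n\le c$, and put $g_0(x)=w'x+\sum_k\hat\alpha_k\eta_k(x)$.
With probability at least $1-C/n$,
\[
\|g_0-m\|^2\le C\{\beta^2+\tau^2(\kappa+\ell+\log n)/n\}.
\]
\end{lemma}

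\begin{proof}
Subtracting $b_0'X$ from $y$, we may take $b_0=0$.
Absorb the constant $b_2'\mu_k$ into $a_k$.
Then $y=b_1'X+a_Z+e^\circ$, where $e^\circ=e+b_2'(X-\mu_Z)$ is centered normal, is independent of $Z$, and has variance at most $2\tau^2$.
Write $\ell_1=\ell+\log n\le cn$.
Each probabilistic statement below fails with probability at most $C/n$.

By (A4), $K\le n/2$, all $n_k\ge n\pi_k/2$, and all class averages satisfy $|\bar e^\circ_k|\le\tau$.
So $b_1$ is feasible in Step 1 of Algorithm~\ref{alg1}.
Given the labels, orthonormal within-class contrasts turn the criterion into $|\tilde X(b-w)+\tilde e|^2$.
Here $\tilde X$ has $n-K$ independent $N(0,\Sigma)$ rows, and $\tilde e\sim N(0,\sigma^2I)$ is independent of $\tilde X$.

Put $u=b_1-w$.
Its support lies in a union of two sets of size $s$, and there are at most $e^{2\ell}$ such unions.
Comparing the criterion at $w$ and at $b_1$ gives
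\[
|\tilde Xu|\le2|\tilde Xb_2|+2\max_\Pi|\Pi\tilde e|\le C(\beta\sqrt n+\sigma\sqrt{\ell_1}).
\]
Here $\Pi$ ranges over the projections onto the corresponding spans of columns, and we used (F2).
By (F1) and a union bound over the same supports, $|\tilde Xu|\ge\sqrt n\,|u|_\Sigma/2$. Thus
\begin{equation}\label{u}
|u|_\Sigma^2\le C(\beta^2+\tau^2\ell_1/n)\le C\tau^2 .
\end{equation}
Taking the conditional mean of $y-w'X-\hat\alpha_Z$ given $X$ and the batch, we get
\[
m-g_0=\E\{(u+b_2)'(X-\mu_Z)\mid X\}-\sum_k\eta_k\bar e^\circ_k-\sum_k\eta_ku'(\bar x_k-\mu_k).
\]
The first term has norm at most $|u|_\Sigma+\beta$.

For the other two terms, let $\Psi(z)=\|\sum_k\eta_kz_k/\sqrt{n_k}\|$ for $z\in\mathbb R^K$.
Jensen's inequality gives $\Psi(z)^2\le\sum_k\pi_kz_k^2/n_k\le2|z|^2/n$.
For standard normal $z$ we have $\E\Psi(z)^2\le2\kappa/n$.
By (F2), $\Psi(z)\le\sqrt{2/n}(\sqrt\kappa+t)$ with probability at least $1-e^{-t^2/2}$.
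This applies directly to the second term, and to the third with any fixed vector in place of $u$.
On each support, take a $1/2$-net of the unit sphere of $|\cdot|_\Sigma$ with at most $5^{2s}$ points.
A seminorm on the sphere is at most twice its maximum on the net.
A union bound with $t=C\sqrt{\ell_1}$, together with \eqref{u}, bounds the squared norms of both terms by $C\tau^2(\kappa+\ell_1)/n$.
\end{proof}

\begin{lemma}\label{lem:select}
Assume (A1). Let $g_1,\ldots,g_N$ be fixed functions with $|g_i-g_j|\le3\tau$ everywhere.
Let $\hat g$ minimize the residual sum of squares among them on $n$ new observations. Then
$\E\|\hat g-m\|^2\le C\{\min_j\|g_j-m\|^2+\tau^2\log N/n\}$.
\end{lemma}

\begin{proof}
Let $g_1$ attain the minimum, and put $h_j=g_j-g_1$ and $\hat h=\hat g-g_1$.
A subscript $n$ denotes empirical norms and inner products.
From $\|\hat h\|_n^2\le2\langle\hat h,y-g_1\rangle_n$ we obtain
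\[
\tfrac12\|\hat h\|_n^2\le4\|g_1-m\|_n^2+\max_jD_j,\qquad
D_j=2\langle h_j,y-m\rangle_n-\tfrac14\|h_j\|_n^2 .
\]
By (A1) and Hoeffding's lemma, $\E\{e^{\lambda(y-m)}\mid X\}\le e^{\lambda^2\tau^2}$.
Hence $\E e^{nD_j/(16\tau^2)}\le1$, and $\E\max_jD_j\le16\tau^2\log N/n$.
Next, $e^{-x}\le1-x/2$ on $[0,1]$ gives $\E\exp\{n(\|h_j\|^2/2-\|h_j\|_n^2)/(9\tau^2)\}\le1$.
Hence $\E\|\hat h\|^2\le2\E\|\hat h\|_n^2+18\tau^2\log N/n$.
Combining these bounds proves the lemma.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:pred}}]
The excess MSE of a predictor $g$ is $\|g-m\|^2$.
Condition on a first batch for which Lemma~\ref{lem:pilot} holds.
By Markov's inequality, it suffices to bound the conditional expectation of the excess.
Subtracting its midrange from $\hat\alpha$ leaves entries bounded by $3\tau/2$.
It does not change the inner product of $\hat\alpha$ with a difference of probability vectors.
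Let $S_0$ attain the minimum in $\omega$.

(1) By Lemma~\ref{lem:core}, $\E\|g_{S_0}-g_0\|^2\le C\tau^2(\kappa L/n+\omega^2)$.
Any two candidates differ by at most $3\tau$.
Lemmas~\ref{lem:pilot} and \ref{lem:select} give the result.

(2) We use Maurey's sampling argument \citep{pisier}.
On the second batch, pool $\hat\Sigma_S$ over all classes, and let $\mathrm{dist}_S$ be its Mahalanobis distance.
(If a class is empty, return $w'x$; this has probability at most $1/n$.)
For each $S$ and $k$, choose an $n^{-1/2}$-net of the $\mathrm{dist}_S$-ball of radius $\sqrt n$ about $\bar x_k^S$, with at most $(3n)^s$ points.
Put $N=\lceil\{\bar\kappa n/(s\log n)\}^{1/2}\rceil$. The candidates are
\[
w'x+\frac{\sum_{j=1}^N\hat\alpha_{k_j}\exp\{-\mathrm{dist}_S(x^S,z_j)^2/2\}}{\sum_{j=1}^N\exp\{-\mathrm{dist}_S(x^S,z_j)^2/2\}},
\]
over all $S$, all labels $k_1,\ldots,k_N$, and all $z_j$ in the net for $(S,k_j)$.
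The logarithm of their number is at most $\ell+CNs\log n$.
They lie within $3\tau$ of each other and of $g_0$.
We may therefore assume $s\log n\le n$, since otherwise Lemma~\ref{lem:pilot} suffices.

Whiten $X^{S_0}$ as in Lemma~\ref{lem:core}, and write $\eta$ for $\eta^{S_0}$.
With probability at least $1-C/n$, we have $\|\Gamma\|\le\gamma:=5(2L/n)^{1/2}\le1/64$ and $|\bar x_k-\mu_k|^2\le32L$ for all $k$.
Then each $\mu_k$ lies in its ball, so its net contains a point $\mu_k+\delta_k$ with $|\delta_k|\le2/\sqrt n$.
Draw $k_1,\ldots,k_N$ independently from $\pi$, with counts $N_k$, and use these net points.
The weight on $\hat\alpha_k$ is proportional to $V_k=\eta_k\rho_ke^{U_k}$, where now
\[
\rho_k=N_k/(N\pi_k),\qquad
2U_k=\xi'\Gamma\xi+|\xi_k|^2-(\xi_k-\delta_k)'(I+\Gamma)(\xi_k-\delta_k).
\]
With $H=\Gamma/\gamma$, we have
\[
|U_k|\le\gamma T_k+4(|\xi_k|+1)/\sqrt n\le\gamma\{T_k+(|\xi_k|+1)/\sqrt L\}.
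\]
The vector $\xi_{Z^*}$ in Lemma~\ref{lem:copy} is standard normal, and $\E\rho_k=1$.
So \eqref{conv}, that lemma and the Cauchy--Schwarz inequality give $\E\sum_k\eta_k\rho_k|e^{U_k}-1|\le C\gamma\kappa^{1/4}$.
As in \eqref{Pterm}, $\E\{\sum_kv_k\eta_k(\rho_k-1)\}^2\le\kappa/N$ for $v\in[-1,1]^K$.
Since $\min(1,x^2)\le|x|$,
\[
\E\min[1,\{v'(V-\eta)\}^2]\le2\kappa/N+C\gamma\kappa^{1/4}\le C(\bar\kappa s\log n/n)^{1/2}.
\]
By \eqref{norm}, some candidate $g$ has $\|g-g_0\|^2\le C\tau^2\{(\bar\kappa s\log n/n)^{1/2}+\omega^2\}$.
Now apply Lemmas~\ref{lem:pilot} and \ref{lem:select}.
Because $\kappa\le K\le n$ and $s\log n\le n$, both $(\kappa+\log n)/n$ and $Ns\log n/n$ are at most $C(\bar\kappa s\log n/n)^{1/2}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:gaqq}}]
Condition on $\tilde\Sigma$, which is positive definite with probability tending to one.
Let $S$ contain the supports of the mean differences.
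Put $\Gamma=\Sigma^{1/2}A\Sigma^{1/2}-I$, so that $\gamma:=\|\Gamma\|=O_p(d_n)$.
Define the probability vector
\[
\tilde\eta_k(x)\propto\pi_k\exp\{-(x-\mu_k)'A(x-\mu_k)/2\}.
\]
It depends on $x$ only through the numbers $(\mu_k-\mu_1)'Ax$, and hence only through $x^S$.
In whitened coordinates it is proportional to $V_k=\eta_k\exp\{(\xi'\Gamma\xi-\xi_k'\Gamma\xi_k)/2\}$.

Let $\gamma_0=1/\{64\log(e\kappa)\}$.
If $\gamma\le\gamma_0$, then \eqref{norm}, \eqref{conv}, Jensen's inequality and Lemma~\ref{lem:copy} give, for the $\ell_1$ norm,
\[
\E|\tilde\eta-\eta|_1^2\le4\frac{\gamma^2}{\gamma_0^2}\E\sum_k\eta_ke^{2\gamma_0T_k}
\le4\frac{\gamma^2}{\gamma_0^2}(6\sqrt\kappa)^{1/\log(e\kappa)}\le C\gamma^2\log^2(e\kappa).
\]
The final bound is trivial if $\gamma>\gamma_0$.
The classifier that maximizes $\tilde\eta_k$ has excess error at most $\E|\tilde\eta-\eta|_1$, so $R^S_{Bayes}-R_{Bayes}\le C\gamma\log(e\kappa)$.
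Since $v'\eta^S$ is the $L^2$ projection of $v'\eta$ onto the functions of $X^S$, we also have $\omega\le C\gamma\log(e\kappa)$.

Finally, $|b-b_0|=O_p(d_n)$.
Let $b_1$ and $b_2$ be the restrictions of $b-b_0$ to $S$ and to its complement.
Then $b_2'\mu_k$ is constant and $\beta=O_p(d_n)$.
Under (A1), $\tau\ge\sigma$ is bounded away from zero, so (A2) holds with probability tending to one.
Theorems~\ref{th:class} and \ref{th:pred}(1) complete the proof.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:lower}}]
By scaling $y$, take $\tau=2$.
All models below have $\Sigma=I$, $b=0$, $\sigma=2$ and known values $a_k=\pm1$.

\emph{Parts (1) and (2).}
As in \citet{caizhang}, we reduce the excess risk to an estimation error.
Let $J=\lfloor\bar\kappa/2\rfloor$ and $r^2=c_1\min(1,\bar\eps_n)\le1/2$, with $c_1$ small.
Take $2J$ equally likely classes $(j,\pm)$, with $a_{(j,\pm)}=\pm1$ and means $(jB,\pm u_j')'$.
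Here $u_j\in\mathbb R^{p-1}$, $|u_j|=r$, and $B$ is large.
Then $\kappa\le2J\le\bar\kappa$.

By (F3) there are two families of tuples $(u_j)$.
In the first, the $u_j$ have entries $\pm r/\sqrt{s-1}$ on $s-1$ fixed coordinates.
In the second, the $u_j$ all equal one vector with $s-1$ nonzero entries $r/\sqrt{s-1}$.
In both, the models are $s$-sparse, and distinct tuples satisfy $J^{-1}\sum_j|u_j-\tilde u_j|^2\ge r^2/2$.
The larger family has log-cardinality at least $c(\bar\kappa s+\ell)$.
The KL divergences between the sample distributions are at most $6nr^2$.
By (F4), for any estimator there is a member for which, with probability at least $1/2$,
\begin{equation}\label{fano}
J^{-1}\sum_j|\hat u_j-u_j|^2\ge r^2/8 .
\end{equation}

Consider an oracle that is told the index $j$ of the new observation.
The first coordinate determines $j$ except with probability $2\Phi(-B/2)$, where $\Phi$ is the standard normal distribution function.
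So the oracle's two optimal risks are within $C\Phi(-B/2)$ of $R_{Bayes}$ and $MSE_{opt}$.
Taking $B$ large, it suffices to bound the excess over the oracle.
Write $x=(x_1,z')'$, and let $\phi_j$ be the density of $N((jB,0')',I)$.
Given $j$, the density of $X$ is $e^{-r^2/2}\cosh(u_j'z)\phi_j\ge\phi_j/2$, and the conditional mean of $a_Z$ is $\tanh(u_j'z)$.

Gaussian integration by parts gives $\int z\tanh(u_j'z)\phi_j=hu_j$, where $h=\E\sech^2(rG)\ge1-r^2\ge1/2$ for $G\sim N(0,1)$.
For a predictor $g$ of finite risk, put $\hat u_j=h^{-1}\int zg\phi_j$.
By Bessel's inequality, its excess is at least $(8J)^{-1}\sum_j|\hat u_j-u_j|^2$.
With \eqref{fano}, this proves (2) for $K=2J$.
For larger $K$, split each class into $\lfloor K/(2J)\rfloor$ or $\lceil K/(2J)\rceil$ equally likely copies.
This changes neither $\kappa$, nor $m$, nor the information in the sample.

For a classifier, let $c_j(x)=-1$ if it returns $(j,-)$, and $c_j(x)=1$ otherwise.
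Put $v_j=\sqrt{\pi/2}\int zc_j\phi_j$, so that $|v_j|\le1$.
Its excess given $j$ is at least
\begin{align*}
\frac14\int\{|\sinh(u_j'z)|-c_j\sinh(u_j'z)\}\phi_j
&\ge\frac14\int(|u_j'z|-c_ju_j'z)\phi_j\\
&=\frac{\sqrt{2/\pi}}4(r-u_j'v_j)\ge\frac{c|rv_j-u_j|^2}{r}.
\end{align*}
Apply \eqref{fano} with $\hat u_j=rv_j$ to obtain (1).

\emph{Part (3).}
We hide a subspace in the distribution of the class means, using a packing familiar from principal component analysis \citep{cmw}.
Let $\lambda=c_2\sqrt{sK}/n\le1/4$, with $c_2$ small, and let $r=\lfloor\min\{s/2,1/(4\lambda)\}\rfloor\ge1$.
Draw $\Pi$ uniformly from the projections in (F3), acting on the first $s$ coordinates.
Take equal priors.
For $k\le K/2$, set $a_k=1$ and draw $\mu_k$ independently from $N(0,\lambda\Pi)$.
For the other classes, set $a_k=-1$ and $\mu_k=0$.

Let $\phi$ be the standard normal density, and $\|\cdot\|_\phi$ the associated $L^2$ norm.
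The density of $X$ is at least $\phi/2$, so $\kappa\le2+(2/K)\sum_{k\le K/2}(e^{|\mu_k|^2}-1)$.
Since $\lambda r\le1/4$, we have $\E e^{|\mu_k|^2}=(1-2\lambda)^{-r/2}\le\sqrt2$.
Hence $\Pr(\kappa>6)\le1/8$.

The regression function is $m=\psi(\Lambda)$, where
\[
\psi(t)=\frac{t-1}{t+1},\qquad\Lambda(x)=\frac2K\sum_{k\le K/2}e^{\mu_k'x-|\mu_k|^2/2}.
\]
Replacing $\Lambda$ by its mean given $\Pi$ produces
\[
m_\Pi(x)=\tanh(q|\Pi x|^2-q_0),\qquad q=\frac{\lambda}{4(1+\lambda)},\qquad q_0=\frac r4\log(1+\lambda).
\]
As $\psi$ is $2$-Lipschitz on $[0,\infty)$,
\begin{equation}\label{fluct}
\E\|m-m_\Pi\|_\phi^2\le(8/K)\E e^{|\mu_1|^2}\le12/K .
\end{equation}
By symmetry and integration by parts,
\[
\int m_\Pi(x)(xx'-I)\phi(x)\,dx=h\Pi,\qquad h=2q\E\sech^2(q\chi^2_{r+2}-q_0).
\]
We have $\sech^2t\ge1-|t|$ and $q(r+2)+q_0\le1/4$, so $h\ge0.3\lambda$.
Bessel's inequality gives $\|m_\Pi-m_{\tilde\Pi}\|_\phi^2\ge h^2\|\Pi-\tilde\Pi\|_F^2/2$.
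Distinct members of the family are therefore at squared distance at least
\[
\delta^2:=c\lambda^2r\ge c\,\frac sn\min\Big\{\frac{sK}n,\sqrt{\frac Ks}\Big\}.
\]

Given $\Pi$ and the labels of the whole sample, the vectors $\sqrt{n_k}\bar x_k$ of the nonempty classes $k\le K/2$ are independent $N(0,I+n_k\lambda\Pi)$.
They are sufficient for $\Pi$.
Also $\E n_k^2\le12n^2/K^2$, because $K\le n$.
So the KL divergence from the model with all means zero is
\[
\E\sum_{k\le K/2}\frac r2\{n_k\lambda-\log(1+n_k\lambda)\}\le\frac{3r\lambda^2n^2}{2K}=\frac32c_2^2rs .
\]
For small $c_2$ and large $s_0$, (F4) shows that any predictor $g$ has $\|g-m_\Pi\|_\phi\ge\delta/2$ with probability at least $3/4$.
Moreover $K\delta^2\ge cC_1$.
For large $C_1$, \eqref{fluct} gives $\|m-m_\Pi\|_\phi\le\delta/4$ with probability at least $7/8$.
Thus, with probability at least $1/2$, the model lies in $\Theta_K$ and
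\[
MSE-MSE_{opt}\ge\|g-m\|_\phi^2/2\ge\delta^2/32 .
\]
This probability is an average over the random means, so the same bound holds with probability at least $1/2$ for some fixed member of $\Theta_K$.
\end{proof}

\end{document}
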